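\documentclass[12pt,a4paper]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title[Free deconvolution and random matrices]{Free deconvolution and approximate factors of the Gaussian and Wishart ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We lift free deconvolutions between Wigner and Marchenko--Pastur laws to classical deconvolutions of $N\times N$ random matrices, with an error which tends to zero in total variation. For complex Wishart matrices with $\lambda N$ samples, $\lambda>1$, we find the sharp thresholds at which a GUE matrix has an approximate independent Wishart summand, and conversely; the critical values themselves are not treated. The proof uses explicit matrix ensembles built by conformal welding. In a smaller range the GUE has a Wishart summand with error $e^{-cN}$, so Cram\'er's theorem fails for the GUE at exponential accuracy. At superexponential accuracy we prove that a unitarily invariant summand can have no deterministic limiting spectrum other than a semicircle law or a point mass.
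\end{abstract}

\maketitle
\tableofcontents

\section*{Introduction}

This paper asks what the free deconvolutions with rational $R$-transform mean for random matrices. M{\l}otkowski \cite{M} studied the class $\mathcal{M}_{\mathrm{ratio}}$ of distributions with rational free $R$-transform. Its freely infinitely divisible members are, up to translation, free convolutions of Wigner laws $\W(t)$ and Marchenko--Pastur laws $\mathrm{MP}(u,\lambda)$, so they describe sums of independent GUE and Wishart matrices. But the class also contains solutions $\mu$ of equations such as
\[
\mathrm{MP}(1,8)=\W(1)\boxplus\mu\qquad\text{or}\qquad \W(27)=\mathrm{MP}(1,8)\boxplus\mu .
\]
The corresponding equations for matrices have no solutions: a positive matrix has no independent GUE summand, and by Cram\'er's theorem all independent summands of a GUE matrix are Gaussian. Asymptotic freeness only makes the limiting spectra of the two sides agree. We will see that, strictly inside the range of free deconvolution, the laws of the entire matrices can be made to agree up to a vanishing error.

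Let $d\in[0,1]$ be the total variation distance between probability measures on the space $\mathbb{H}_N$ of Hermitian $N\times N$ matrices, and put
\[
\delta(P,P'):=\inf_{Q}\,d(P,\,P'*Q),
\]
where $Q$ runs over all probability measures on $\mathbb{H}_N$. For $u\in\R$ and $s>u^2$ we define $P_N(u,s)$ as follows. If $u=0$, it is the GUE with density proportional to $\exp(-N\Tr X^2/2s)$. If $u\ne0$, it is the law of $u(Y-\lambda)$, where $\lambda=s/u^2>1$ and $Y>0$ has the Wishart density, proportional to $(\det Y)^{(\lambda-1)N}e^{-N\Tr Y}$. The limiting spectral distribution $\pi(u,s)$ has $R$-transform $sw^2/(1-uw)$. It is $\W(s)$ or the centered $\mathrm{MP}(u,\lambda)$. We prove the following.

\begin{itemize}
\item \emph{A sharp phase transition} (Theorem~\ref{thm:threshold}). Let $s>u^2$, $t>v^2$, $u\ne v$ and $|v|\le|u-v|$. The last condition always holds if one of the two ensembles is the GUE. Then
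\[
\lim_{N\to\infty}\delta\big(P_N(u,s),P_N(v,t)\big)=
\begin{cases}
0&\text{if } s^{1/3}>t^{1/3}+|u-v|^{2/3},\\
1&\text{if } s^{1/3}<t^{1/3}+|u-v|^{2/3}.
\end{cases}
\]
The critical surface consists of the singular examples found in \cite[Section~5]{M}.

\item \emph{Matrix models which respect convolution} (Theorem~\ref{thm:conv}). To every distribution $\mu$ which is regular in the sense of Definition~\ref{def:regular} we attach an explicit ensemble $Q_N^\mu$. We have $d(Q_N^\mu*Q_N^\nu,Q_N^{\mu\boxplus\nu})\to0$ whenever the factorization $\mu\boxplus\nu$ can be deformed, through regular factorizations, to one with a Wigner factor.

\item \emph{The scale at which Cram\'er's theorem fails} (Theorems~\ref{thm:exp} and~\ref{thm:stable}). For small $|u|$ the GUE is within $e^{-cN}$ of the sum of $u$ times a Wishart matrix and an independent matrix. If the error is smaller than every exponential, then a unitarily invariant summand can have no deterministic limiting spectrum other than a translated Wigner law or a point mass.
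\end{itemize}

We do not determine the behavior on the critical surface, nor the threshold for $\lambda\le1$ or for $|v|>|u-v|$.

The failure of Cram\'er's theorem for free convolution is due to Bercovici and Voiculescu \cite{BV}; explicit families were given in \cite{CG,HMSU,M}. For the classical stability theory of Sapogov and Maloshevskii we refer to \cite{LO}. A Wishart matrix is itself close to a Gaussian one in total variation only when the number of samples is much larger than $N^3$ \cite{BDER,JL}, whereas here this number is proportional to $N$.

Our models imitate a law with Laplace transform $\E\,e^{N\Tr AX}=e^{N\Tr H(A)}$, where $wH'(w)=R_\mu(w)$. Laws with such a product transform were studied in \cite{OV,FKK}, but for our $\mu$ they usually do not exist. The models are biorthogonal ensembles \cite{B}. The pair of conformal maps which we use resembles that of Claeys and Wang \cite{CW}, and the change of variables in Section~\ref{sec:models} goes back to Shcherbina \cite{S}. The leading order of the computation in Section~\ref{sec:evolution} extends Matytsin's equation \cite{Mat}, and its contour integral is modeled on the one for Macdonald operators \cite{BC}.

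Sections~\ref{sec:regular} and~\ref{sec:models} introduce regular distributions and their models. In Section~\ref{sec:evolution} we show that the models nearly solve a differential equation with constant coefficients. This equation is in general ill posed, but in a convolution it cancels between the two factors (Section~\ref{sec:conv}). Section~\ref{sec:phase} contains the phase transition, and Section~\ref{sec:exp} deals with exponential accuracy.

\section{Regular distributions}\label{sec:regular}

For a compactly supported distribution $\mu$ with free cumulants $r_n$ put
\[
G_\mu(z)=\int\frac{\mu(dx)}{z-x},\qquad R_\mu(w)=\sum_{n\ge1}r_nw^n,\qquad K_\mu(w)=\frac{1+R_\mu(w)}{w}.
\]
Then $K_\mu$ is the composition inverse of $G_\mu$; it is $1/F_\mu$ in the notation of \cite{M}. We also write $\Lambda_\mu(x)=\int\log|x-y|\,\mu(dy)$.

\begin{definition}\label{def:regular}
We call $\mu$ \emph{regular} if $K=K_\mu$ extends to a conformal map of a bounded domain $\Omega=\Omega_\mu\ni0$, whose boundary is an analytic Jordan curve, onto the complement in $\widehat\C$ of an interval $J=[a,b]$.
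\end{definition}

Every function $K(w)=1/w+O(1)$ with real coefficients and this mapping property comes from a distribution, because its inverse maps $\C^+$ into $\C^-$ and behaves like $1/z$ at infinity.

Let $\mu$ be regular. We can write
\begin{equation}\label{eq:phi}
K=\frac{a+b}2+\frac{b-a}4\Big(\phi+\frac1\phi\Big),
\end{equation}
where $\phi$ maps $\Omega$ onto the unit disc and is univalent near $\overline\Omega$. Hence the density of $\mu$ is comparable to $\sqrt{(b-x)(x-a)}$. Let $U$ be the interior of a thin ellipse with foci $a,b$. For $z\in U\setminus J$ the equation $K(w)=z$ has, besides $G(z)$, the solution
\[
G^*(z):=\phi^{-1}\big(1/\phi(G(z))\big),
\]
which lies in $\Omega^*:=\widehat\C\setminus\overline\Omega$. The sum $G+G^*$ is invariant under $\phi\mapsto1/\phi$, so it is holomorphic in $U$. On $J$ it equals $2\operatorname{Re}G$. Thus it has a primitive $V$ such that
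\begin{equation}\label{eq:Phi}
\Phi:=V-2\Lambda_\mu\quad\text{is zero on $J$ and positive on $(U\cap\R)\setminus J$.}
\end{equation}
The positivity holds because $\Phi'=G^*-G$ is positive to the right of $J$ and negative to the left.

Now let $\Psi$ map $\{|\zeta|>1\}$ conformally onto $\Omega^*$, with $\Psi(\infty)=\infty$ and $\Psi'(\infty)>0$. Then $K^*:=\Psi^{-1}+1/\Psi^{-1}$ maps $\Omega^*$ onto the complement of $[-2,2]$. The welding map $\Psi^{-1}\circ\phi^{-1}$ is an analytic diffeomorphism of the unit circle which commutes with $\zeta\mapsto1/\zeta$. Therefore it descends to an increasing analytic diffeomorphism $\theta:J\to[-2,2]$, and
\begin{equation}\label{eq:theta}
K^*=\theta\circ K\quad\text{near }\partial\Omega .
\end{equation}
We take $U$ so small that $\theta$ is univalent on $U$, and define on $U\times U$ the holomorphic function
\[
\ell(z,x):=\log\frac{\theta(z)-\theta(x)}{z-x}.
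\]

\begin{lemma}\label{lem:open}
Let $\mu$ be regular. If $f$ has real Taylor coefficients and is holomorphic and sufficiently small on a fixed neighborhood of $\overline\Omega$, then $K_\mu+f=K_\nu$ for a regular $\nu$. If $f=f_\tau(w)$ is holomorphic in both variables and $f_{\tau_0}=0$, then $G,G^*,K^*,V',\theta,\ell$ depend analytically on real $\tau$ near $\tau_0$.
\end{lemma}

In the latter case we speak of an \emph{analytic family} at $\tau_0$.

\begin{proof}
The two simple critical points of $K$ on $\partial\Omega$ persist. Let $a,b$ now denote the perturbed critical values. By Rouch\'e's theorem, the only zeros of $w^2(K+f-a)(K+f-b)$ near $\overline\Omega$ are two double zeros. So this function has a holomorphic square root, and \eqref{eq:phi} can be solved for a function $\phi_\tau$ close to $\phi$. This solution is univalent near $\overline\Omega$ and analytic in $\tau$.

It remains to treat $\Psi$. The new boundary is parametrized by $\gamma_\tau=\phi_\tau^{-1}\circ\phi\circ\Psi$. We work in the Banach algebra of real Laurent series with norm $\sum|c_k|r^{|k|}$, where $r>1$ is close to $1$. Let $\Pi_+$ be the projection onto positive powers. We look for $\beta=\Pi_+\beta$ such that
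\[
\Psi_\tau(\zeta):=\gamma_\tau\big(\zeta e^{\beta(\zeta)-\beta(1/\zeta)}\big)
\quad\text{satisfies}\quad\Pi_+(\Psi_\tau/\zeta)=0.
\]
At $(\tau_0,0)$ the derivative in $\beta$ is $\beta\mapsto\Pi_+(\Psi'\beta)$, with inverse $\beta\mapsto\Pi_+(\beta/\Psi')$. The implicit function theorem gives a solution analytic in $\tau$. Then $\Psi_\tau$ is holomorphic outside the disc, except for a simple pole at $\infty$, and maps the circle homeomorphically onto the new boundary. So it is the exterior conformal map.
\end{proof}

\begin{lemma}\label{lem:heat}
If $\mu$ is regular then so is $\mu\boxplus\W(t)$ for every $t>0$.
\end{lemma}

\begin{proof}
The function $\int|z-x|^{-2}\mu(dx)$ tends to infinity at $J$ and is real analytic elsewhere. It has negative derivative with respect to $|\operatorname{Im}z|$ off $\R$, and nonzero derivative along $\R\setminus J$. Hence the set $\mathcal{O}$ where it is less than $1/t$ is the exterior of an analytic Jordan curve surrounding $J$. By \cite{Bi}, $z+tG_\mu(z)$ maps $\mathcal{O}\cap\C^+$ conformally onto $\C^+$, and $G_{\mu\boxplus\W(t)}(z+tG_\mu(z))=G_\mu(z)$ there. By reflection, $G_\mu(\mathcal{O})$ is the required domain.
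\end{proof}

\begin{example}\label{ex:pi}
For $\pi(u,s)$ we have $K=\zeta+s/(\zeta-u)$, where $\zeta=1/w$. If $s>u^2$ then $\Omega=\{w:|1/w-u|>\sqrt s\}$ is a disc, so $\pi(u,s)$ is regular. Since $K$ has degree $2$, it also maps $\Omega^*$ conformally onto $\widehat\C\setminus J$. Therefore $\theta$ is a M\"obius map, and $\ell(z,x)$ is the sum of a function of $z$ and a function of $x$. Adding the two roots of $K(w)=z$ we get $V'(z)=(z+u)/(s+uz)$.
\end{example}

The next criterion is a variant of the real-rootedness criterion of \cite[Section~2]{M}.

\begin{lemma}\label{lem:cubic}
Let $K(w)=1/w+O(1)$ be a real rational function of degree $3$ with all poles on the circle $\widehat\R$. Assume that it has four distinct critical points on $\widehat\R$, and divide $\widehat\R$ by them into four closed arcs. If the arc containing $0$ is bounded and one of the adjacent arcs contains no pole, then $K=K_\mu$ for a regular $\mu$.
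\end{lemma}

\begin{proof}
These are all the critical points, and they are simple. So every component of the complement of $K^{-1}(\widehat\R)$ is mapped conformally onto a half-plane, and has a pole on its boundary. It follows that $K^{-1}(\widehat\R)\cap\C^+$ contains no closed curve. It consists of two disjoint curves which join the critical points in pairs. The ends of the arc without poles cannot be joined, so the ends of the arc containing $0$ are. The curve joining them, together with its reflection, bounds the required domain. The boundary is analytic also at the two real points, because these critical points are simple.
\end{proof}

\section{Matrix models}\label{sec:models}

Let $\mu$ be regular. Choose a compact interval $I\subset U$ with $J$ in its interior. Choose also a function $0\le\eta\le1$, supported in the interior of $I$ and equal to $1$ near $J$, such that $|\eta^{(k)}|\le C^kk!^2$ for all $k$. Throughout, $c,C$ are positive constants independent of $N$, and $N$ is large. For $X\in\mathbb{H}_N$ with eigenvalues $x_1,\dots,x_N$ we put
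\[
L_X=\frac1N\sum_i\delta_{x_i},\qquad M=N(L_X-\mu),\qquad \ell(M,M)=\iint\ell\,dM\,dM.
\]

\begin{definition}
The \emph{model} $Q_N^\mu$ is the probability measure on $\mathbb{H}_N$ with the smooth, compactly supported, unitarily invariant density
\[
\rho(X)=\mathrm{const}\cdot\exp\Big(-N\Tr V(X)+\tfrac12\ell(M,M)\Big)\det\eta(X).
\]
\end{definition}

Let $\Delta=\prod_{i<j}(x_j-x_i)$, $\widehat V=V+\int\ell(\cdot,x)\,\mu(dx)$, $\eta_N=\prod_i\eta(x_i)$ and
\[
\psi(x_1,\dots,x_N)=\prod_{i<j}\big(\theta(x_j)-\theta(x_i)\big)\prod_i\sqrt{\theta'(x_i)}\,e^{-N\widehat V(x_i)}.
\]
Then $\Delta\rho$ is proportional to $\psi\eta_N$, and the density of the eigenvalues is proportional to $\Delta\psi\eta_N$. In this section and the next one, $\PP$ and $\E$ refer to the probability density $p$ on $I^N$ proportional to $\Delta\psi$.

We need two elementary inequalities.

\begin{lemma}\label{lem:markov}
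Let $f$ be a real function on a fixed compact interval, with Lipschitz constant $O(N)$, and let $P$ be a polynomial of degree $O(N)$. Then $\max|P|e^f\le CN^3\int|P|e^f$. If $P_1$ arises from $P$ by removing $k$ factors of the form $x-y$, $y\in\R$, then $\int|P_1|e^f\le(CN^3)^{k+1}\int|P|e^f$.
\end{lemma}

\begin{proof}
Cut the interval into pieces of length about $1/N$. On each piece $e^f$ is constant up to a bounded factor. By Markov's inequality, a polynomial of degree $O(N)$ exceeds half of its maximal modulus over the piece on a subinterval of length $cN^{-3}$. This gives the first claim. The subinterval contains a point at distance at least $cN^{-3}/2$ from $y$. So removing one factor increases the maximum over the piece at most $CN^3$ times, which gives the second claim.
\end{proof}

Suppose that a distribution $\sigma$ has bounded density and support $J$, and that $\Lambda_\sigma$ is Lipschitz on $J$. If $\deg P\le\kappa N$, then $\log|P|-\kappa N\Lambda_\sigma$ is subharmonic and bounded above off $J$. The maximum principle and the lemma give the familiar bound (cf. \cite{ST})
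\begin{equation}\label{eq:BW}
|P(x)|\le CN^3e^{\kappa N\Lambda_\sigma(x)}\int_J|P|\,e^{-\kappa N\Lambda_\sigma},\qquad x\in\R.
\end{equation}

Fix a complex neighborhood $U_0\Subset U$ of $I$. Let $\|M\|$ be the supremum of $|\int f\,dM|$ over holomorphic functions $f$ on $U_0$ with $|f|\le1$.

\begin{proposition}\label{pro:conc}
For $r>0$ and for every real neighborhood $J'$ of $J$,
\[
\PP(\|M\|>r)\le e^{C\log^2N-cr},\qquad \PP(x_i\notin J'\text{ for some }i)\le e^{-cN}.
\]
The constants are locally uniform in an analytic family.
\end{proposition}

\begin{proof}
First consider the density $p_1$ on $I^N$ proportional to $\Delta^2\prod e^{-NV(x_i)}$. Let $q_k$ be the monic orthogonal polynomials for the weight $e^{-NV}$ on $I$, let $n_k$ be their squared norms, and put $S=\sum_{k\le N}q_k^2/n_k$. It is classical that the expected density of eigenvalues is at most $Se^{-NV}$, and that $\E_1\prod_i(x-x_i)^2=n_NS(x)$, see \cite{AGZ,BH}.

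Since $S(x)$ is the maximum of $P(x)^2$ over real polynomials of degree at most $N$ and norm $1$, inequality \eqref{eq:BW} gives $S\le CN^3e^{2N\Lambda_\mu}$. Hence
\begin{equation}\label{eq:onepoint}
\text{the expected density of eigenvalues is at most }CN^3e^{-N\Phi},
\end{equation}
and the second claim for $p_1$ follows from \eqref{eq:Phi}.

Let $P$ be the monic polynomial whose zeros are the $N$ quantiles of $\mu$. For $x\in I$ the function $y\mapsto\log\max(|x-y|,1/N)$ has variation $O(\log N)$ on $J$, and its $\mu$-integral is $\Lambda_\mu(x)+O(1/N)$. Therefore $|P|\le N^Ce^{N\Lambda_\mu}$ on $I$, and $n_N\le\int_IP^2e^{-NV}\le N^C$. So $\Lambda_M(x)=\int\log|x-y|\,M(dy)$ satisfies
\[
\E_1e^{2\Lambda_M(x)}\le N^C.
\]
Let $\omega$ be the arcsine law on $I$. Its potential is constant on $I$ and $M$ has total mass zero, so $\int\Lambda_M\,d\omega=0$. Jensen's inequality now yields
\[
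\E_1\exp\int|\Lambda_M|\,d\omega=\E_1\exp\int2\max(\Lambda_M,0)\,d\omega\le1+N^C.
\]
The Chebyshev polynomials of $I$ satisfy $\int T_k\,dM=-k\int T_k\Lambda_M\,d\omega$. Expanding holomorphic functions in them we get $\|M\|\le C\int|\Lambda_M|\,d\omega$. Thus $\PP_1(\|M\|>r)\le N^Ce^{-cr}$.

Now let $p_2$ be the probability density proportional to $p_1e^{\ell(M,M)}$. In the variables $\xi_i=\theta(x_i)$ it is of the same form as $p_1$, with the potential $V_2$ given by $V_2\circ\theta=V+2\int\ell(\cdot,x)\,\mu(dx)$. Moreover $(V_2-2\Lambda_{\theta_*\mu})\circ\theta=\Phi$. So the same proof gives the same two estimates for $p_2$. In particular $\E_j|\ell(M,M)|\le C\E_j\|M\|^2\le C\log^2N$ for $j=1,2$.

Finally, $p=\sqrt{p_1p_2}/A$, where $A=\int\sqrt{p_1p_2}$. By Jensen's inequality, and since $\E_2\log(p_2/p_1)\ge0$,
\[
2\log A\ge\E_1\log\frac{p_2}{p_1}\ge\E_1\ell(M,M)-\E_2\ell(M,M)\ge-C\log^2N.
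\]
Hence $p\le e^{C\log^2N}(p_1+p_2)$, which proves both claims. Only bounds on the density of $\mu$, on $V'$ and on $\theta^{\pm1}$, and a lower bound on $\Phi$ off $J'$, were used. These are locally uniform.
\end{proof}

Consequently $L_X\to\mu$ in probability under $Q_N^\mu$, and another choice of $I$ and $\eta$ changes $Q_N^\mu$ by at most $e^{-cN}$ in total variation.

\begin{example}\label{ex:classical}
For $\mu=\pi(u,s)$, $s>u^2$, Example~\ref{ex:pi} shows that $\ell(M,M)=0$ and that $e^{-N\Tr V(X)}$, on the set $s+uX>0$, is proportional to the density of $P_N(u,s)$. The proof of \eqref{eq:onepoint} applies on the whole set $\{x:s+ux>0\}$, where $\Phi$ is positive off $J$ and grows at least linearly at infinity. Therefore
\[
d\big(Q_N^{\pi(u,s)},P_N(u,s)\big)\le e^{-cN}.
\]
\end{example}

\section{The evolution equation}\label{sec:evolution}

For a symmetric polynomial $f$ in $N$ variables let $D_f$ be the differential operator on $\mathbb{H}_N$, with constant coefficients, which multiplies $e^{-N\Tr AX}$ by the value of $f$ at the eigenvalues of $A$. Harish-Chandra's formula \cite{HC} says that for every smooth unitarily invariant $\rho$,
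\begin{equation}\label{eq:HC}
\Delta\cdot D_f\rho=f(-\partial_1/N,\dots,-\partial_N/N)(\Delta\rho).
\end{equation}
For a polynomial $g$ in one variable we write $\mathcal{D}_g$ for the operator with $f=N\sum_ig(a_i)$, and $\mathcal{L}_g=N\sum_ig(-\partial_i/N)$.

Let $\mu_\tau$ be an analytic family at $\tau_0$. Define $h_\tau$ by
\[
h_\tau'=\partial_\tau K_{\mu_\tau},\qquad h_\tau(0)=0,
\]
and let $D\supset\overline\Omega_{\mu_{\tau_0}}$ be a bounded domain on which the functions $h_\tau$ are holomorphic and uniformly bounded. Take an ellipse $\mathcal{C}\subset U$ around $J$, so thin that $G^*(\mathcal{C})\subset D$ at $\tau_0$. Choose $I$ and $\overline U_0$ inside $\mathcal{C}$. For $\tau$ near $\tau_0$ let $\rho_\tau$ be the density of $Q_N^{\mu_\tau}$, defined with one fixed $\eta$.

\begin{proposition}\label{pro:main}
Fix $C_0$. If $\tau$ is close to $\tau_0$ and $g$ is a polynomial with $\deg g\le C_0\log N$ and $\sup_D|g-h_\tau|\le N^{-2}$, then
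\[
\|\partial_\tau\rho_\tau-\mathcal{D}_g\rho_\tau\|_{L^1(\mathbb{H}_N)}\le C\,\frac{\log^6N}{N},
\]
where $C$ does not depend on $\tau$ or $g$.
\end{proposition}

\begin{proof}
We drop the index $\tau$, write a dot for $\partial_\tau$, and write $\oint$ for $(2\pi i)^{-1}$ times the integral over $\mathcal{C}$. Near $\mathcal{C}$ put
\[
m(z)=\int\frac{\theta'(z)\,M(dx)}{\theta(z)-\theta(x)},\qquad
y(z)=\widehat V'(z)-\frac1N\sum_j\frac{\theta'(z)}{\theta(z)-\theta(x_j)}.
\]
The definitions of $V$ and $\widehat V$ give
\begin{equation}\label{eq:Gstar}
G^*(z)=\widehat V'(z)-\int\frac{\theta'(z)\,\mu(dx)}{\theta(z)-\theta(x)}.
\end{equation}
Thus $y=G^*-m/N$, and $m=O(\|M\|)$ near $\mathcal{C}$. Let $\mathcal{G}$ be the event that $\|M\|\le\sqrt N$ and that all $x_i$ lie in the interior of $\{\eta=1\}$. By Proposition~\ref{pro:conc}, $\PP(\mathcal{G}^c)\le e^{-c\sqrt N}$.

\emph{Step 1: a formula for $\mathcal{L}_g\psi$.} Let $\epsilon\ne0$ be small and $z_\pm=z\pm\epsilon/2$. Taking residues at $z_-=x_i$ we find
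\begin{multline*}
\sum_i\frac{\psi(x_1,\dots,x_i+\epsilon,\dots,x_N)}{\psi(x_1,\dots,x_N)}\\
=\oint\frac{\sqrt{\theta'(z_+)\theta'(z_-)}}{\theta(z_+)-\theta(z_-)}\,
e^{-N(\widehat V(z_+)-\widehat V(z_-))}\prod_j\frac{\theta(z_+)-\theta(x_j)}{\theta(z_-)-\theta(x_j)}\,dz.
\end{multline*}
For $\epsilon=-\alpha/N$ the right side is $-\frac N\alpha\oint e^{\alpha y(z)}E(z,\alpha)\,dz$, where $E=Ae^{\alpha B}$ and
\[
A=\frac{\epsilon\sqrt{\theta'(z_+)\theta'(z_-)}}{\theta(z_+)-\theta(z_-)},\qquad
B=\frac1\epsilon\int_{z_-}^{z_+}y(\zeta)\,d\zeta-y(z).
\]
Both functions are even in $\epsilon$, with $A=1+A_2(z)\epsilon^2+O(\epsilon^4)$ and $B=y''(z)\epsilon^2/24+O(\epsilon^4)$. So the coefficients of $E=\sum_kE_k(z)\alpha^k$ satisfy
\[
E_0=1,\quad E_1=0,\quad E_2=\frac{A_2}{N^2},\quad E_3=\frac{y''}{24N^2},\quad E_4=O(N^{-4}).
\]
Also $|E_k|\le CN^{-2k/3}$ for all $k$, since $E$ is bounded for $|\alpha|\le N^{2/3}$. Let $\Gamma$ be the primitive of $g$ vanishing at $0$. Comparing powers of $\alpha$ we obtain, for monomials and hence for all polynomials $g$,
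\begin{equation}\label{eq:exact}
\frac{\mathcal{L}_g\psi}{\psi}=-N^2\sum_{k\ge0}\oint E_k(z)\,\Gamma^{(k)}(y(z))\,dz.
\end{equation}

\emph{Step 2: expansion on $\mathcal{G}$.} On $\mathcal{G}$ the curve $y(\mathcal{C})$ stays in a compact subset of $D$, where $|\Gamma^{(k)}|\le C^{k+1}k!$. As $\deg\Gamma=O(\log N)$, the terms of \eqref{eq:exact} with $k\ge4$ contribute $O(N^{-4/3})$. The terms with $k=2,3$ change by $O(\|M\|/N)$ when $y$ is replaced by $G^*$. In the term $k=0$ we use Taylor's formula, and then replace $g$ by $h$. This gives
\begin{multline}\label{eq:expansion}
\frac{\mathcal{L}_g\psi}{\psi}=\mathrm{const}+N\oint h(G^*)\,m\,dz-\frac12\oint h'(G^*)\,m^2\,dz\\
+O\Big(\frac{1+\|M\|^3}{N}\Big),
\end{multline}
where the constant does not depend on the $x_i$ and is $O(N^2)$.

\emph{Step 3: the derivative in $\tau$.} Put $f=\int\dot\ell(\cdot,x)\,\mu(dx)-\partial_\tau\widehat V$. Since $\psi/\Delta=\exp\big(\frac12\sum_{i,j}\ell(x_i,x_j)-N\sum_i\widehat V(x_i)\big)$, we have
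\begin{equation}\label{eq:dot}
\dot\psi/\psi=\mathrm{const}+N\int f\,dM+\tfrac12\dot\ell(M,M).
\end{equation}
We claim that the linear and the quadratic terms of \eqref{eq:expansion} and \eqref{eq:dot} coincide. In the variable $\xi=\theta(z)$ we have $m\,dz=\widetilde m(\xi)\,d\xi$, where $\widetilde m$ is the Cauchy transform of $\theta_*M$. Note that $\widetilde m=O(\xi^{-2})$ at infinity.

Differentiate \eqref{eq:theta} at fixed $w$ and substitute $w=G^*(z)=(K^*)^{-1}(\xi)$:
\[
\theta'(z)\,h'(G^*(z))=\dot K^*\big((K^*)^{-1}(\xi)\big)-\dot\theta(z).
\]
The first term on the right is holomorphic in $\xi\in\C\setminus[-2,2]$ and is $O(\xi)$, so its integral against $\widetilde m^2\,d\xi$ vanishes. For the second term we take residues. Since $\dot\ell(x,x')=(\dot\theta(x)-\dot\theta(x'))/(\theta(x)-\theta(x'))$, the result is
\[
\oint h'(G^*)\,m^2\,dz=-\dot\ell(M,M).
\]

Next, $K(G^*(z))=z$ implies $\partial_\tau G^*=-(h\circ G^*)'$. In \eqref{eq:Gstar} write the $\mu$-integral as an integral against $G(x)\,dx/2\pi i$, over a contour $\mathcal{C}'$ between $I$ and $\mathcal{C}$, and differentiate in $\tau$. We get
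\[
(h\circ G^*)'(z)=f'(z)+\frac1{2\pi i}\int_{\mathcal{C}'}\frac{\theta'(z)\,\dot G(x)}{\theta(z)-\theta(x)}\,dx.
\]
As $\int_{\mathcal{C}'}\dot G\,dx=0$, the last term equals $(f_1\circ\theta)'$, with $f_1$ holomorphic outside $\theta(\mathcal{C}')$ and at infinity. Hence $h\circ G^*=f+f_1\circ\theta+\mathrm{const}$ near $\mathcal{C}$. Only $f$ contributes to the integral against $\widetilde m\,d\xi$, so $\oint h(G^*)\,m\,dz=\int f\,dM$. The claim is proved.

\emph{Step 4: the cutoff and the normalization.} Put
\[
T=\frac{\eta_N\dot\psi-\mathcal{L}_g(\eta_N\psi)}{\psi}.
\]
We have shown that $T=c_N+O((1+\|M\|^3)/N)$ on $\mathcal{G}$, with a constant $c_N=O(N^2)$. On the complement a crude bound suffices.

As a function of $x_1$, $\psi$ is proportional to $\prod_{j\ge2}(x_1-x_j)\,e^{\varphi(x_1)}$, where $\varphi'$ is holomorphic and $O(N)$ near $I$. The coefficients of $g$ are at most $N^C$ by Cauchy's inequalities. By the Leibniz rule and the bounds on $\eta^{(k)}$,
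\[
\frac{|g(-\partial_1/N)(\eta_N\psi)|}{|\psi|}\le e^{C\log^2N}\sum_{\substack{S\subset\{2,\dots,N\}\\|S|\le\deg g}}\ \prod_{j\in S}\frac1{|x_1-x_j|}.
\]
The conditional density of $x_1$ is proportional to $\prod_{j\ge2}(x_1-x_j)^2e^{\varphi(x_1)}$. So Lemma~\ref{lem:markov} gives $\E\prod_{j\in S}|x_1-x_j|^{-2}\le(CN^3)^{2|S|+1}$. Also $\dot\psi/\psi=O(N^2)$. Therefore $\E|T|^2\le e^{C\log^2N}$. Using the Cauchy--Schwarz inequality on $\mathcal{G}^c$, and $\E\|M\|^3\le C\log^6N$, we obtain
\begin{equation}\label{eq:T}
\E|T-c_N\eta_N|\le CN^{-1}\log^6N.
\end{equation}

By \eqref{eq:HC} and Weyl's integration formula, the norm to be estimated equals $\E|T-c_N'\eta_N|/\E\eta_N$, where $c_N'$ is the logarithmic derivative of the normalizing constant. Both $\dot\rho$ and $\mathcal{D}_g\rho-N^2g(0)\rho$ have integral zero. We may assume $g(0)=0$: subtracting $g(0)$ at most doubles the approximation error, and we include this normalization in the meaning of $\mathcal{D}_g$ and $\mathcal{L}_g$, that is, the constant term of $g$ is always discarded. Then $\E(T-c_N'\eta_N)=0$. Since $\E\eta_N\to1$, \eqref{eq:T} gives $|c_N-c_N'|\le CN^{-1}\log^6N$, and the proposition follows.
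\end{proof}

We stress the normalization made in the last step: Proposition~\ref{pro:main} is asserted, and will be used, only for polynomials with $g(0)=0$.

\section{Free and classical convolution}\label{sec:conv}

We write $P_N\approx P_N'$ if $d(P_N,P_N')=O(N^{-1}\log^6N)$.

\begin{definition}\label{def:deform}
A \emph{deformation} is a family of pairs $(\mu_\tau,\nu_\tau)$, $0\le\tau\le1$, of regular distributions with two properties. First, $\mu_\tau\boxplus\nu_\tau$ does not depend on $\tau$. Second, for each $\tau_0$ the function $R_{\nu_\tau}(w)-R_{\nu_{\tau_0}}(w)$ extends holomorphically to $\tau$ near $\tau_0$ and to $w$ in a simply connected plane domain containing $\overline\Omega_{\mu_{\tau_0}}\cup\overline\Omega_{\nu_{\tau_0}}$.
\end{definition}

\begin{theorem}\label{thm:conv}
If $(\mu_\tau,\nu_\tau)$ is a deformation then $Q_N^{\mu_0}*Q_N^{\nu_0}\approx Q_N^{\mu_1}*Q_N^{\nu_1}$. If, in addition, $\nu_0$ is a Wigner law, then $\mu_1\boxplus\nu_1$ is regular and
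\[
Q_N^{\mu_1}*Q_N^{\nu_1}\approx Q_N^{\mu_1\boxplus\nu_1}.
\]
\end{theorem}

\begin{proof}
Changing the cutoffs costs at most $e^{-cN}$, so by compactness we may work near one point $\tau_0$. Let $\rho_\tau,\sigma_\tau$ be the densities of the two models, and let $h_\tau$ belong to the family $\nu_\tau$. Then $-h_\tau$ belongs to $\mu_\tau$. Choose a Jordan domain $D$ which contains both closures and is relatively compact in the domain of Definition~\ref{def:deform}. By the Bernstein--Walsh theorem, $h_\tau$ can be approximated on $D$ by polynomials at a geometric rate, uniformly in $\tau$. So for each $\tau$ there is a polynomial $g$ of degree $O(\log N)$ with $g(0)=0$ and $|g-h_\tau|\le N^{-2}$ on $D$.

The operator $\mathcal{D}_g$ has constant coefficients, so $(\mathcal{D}_g\rho_\tau)*\sigma_\tau=\rho_\tau*(\mathcal{D}_g\sigma_\tau)$. Therefore
\[
\partial_\tau(\rho_\tau*\sigma_\tau)=(\partial_\tau\rho_\tau+\mathcal{D}_g\rho_\tau)*\sigma_\tau+\rho_\tau*(\partial_\tau\sigma_\tau-\mathcal{D}_g\sigma_\tau).
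\]
By Proposition~\ref{pro:main}, the $L^1$ norm of the right side is $O(N^{-1}\log^6N)$. Integration in $\tau$ proves the first statement.

For the second statement, by Lemma~\ref{lem:heat} and Example~\ref{ex:classical} it suffices to prove $Q_N^\mu*P_N(0,t)\approx Q_N^{\mu\boxplus\W(t)}$ for regular $\mu$. The family $\mu\boxplus\W(\tau)$ is analytic, with $h_\tau=w^2/2$. For $g=w^2/2$, the operator $\mathcal{D}_g$ generates the convolution semigroup $P_N(0,\tau)$. On a short interval $[\tau_1,\tau_2]$ the densities $\rho_\tau$ of the models thus satisfy
\[
\partial_\tau\big(\rho_\tau*P_N(0,\tau_2-\tau)\big)=(\partial_\tau\rho_\tau-\mathcal{D}_g\rho_\tau)*P_N(0,\tau_2-\tau).
\]
We apply Proposition~\ref{pro:main} again and cover $[0,t]$ by finitely many such intervals.
\end{proof}

\begin{example}
The polynomial $w^2+cw^3$ is a free $R$-transform if and only if $27c^2\le1$, see \cite{CG} and \cite[Section~6]{M}. Let $0<c<1/\sqrt{27}$. The critical points of $K=1/w+w+cw^2$ are $\infty$ and the three simple real roots of $1-w^2-2cw^3$, two of which are negative. By Lemma~\ref{lem:cubic} the distribution is regular, and so is its reflection. Hence the $R$-transforms $w^2\pm\tau cw^3$ define a deformation. If $A_N,A_N'$ are independent copies of the model for $w^2+cw^3$, we conclude that
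\[
\text{law of }(A_N-A_N')\approx P_N(0,2).
\]
So the GUE is nearly the difference of two independent, identically distributed matrices whose limiting spectrum is not even symmetric.
\end{example}

\begin{example}
Let $f(w)=O(w^3)$ be any convergent real power series and let $\epsilon$ be small. By Lemma~\ref{lem:open}, the $R$-transforms $w^2\pm\tau f(\epsilon w)$ define a deformation. Therefore the perturbative counterexamples to the free Cram\'er theorem, of the kind constructed in \cite{BV}, lift to approximate factorizations of the GUE.
\end{example}

\section{Phase transition}\label{sec:phase}

The deconvolutions in \cite[Propositions 5.1 and 5.3]{M} satisfy $s^{1/3}=t^{1/3}+|u-v|^{2/3}$. First we describe the two sides of this surface.

\begin{proposition}\label{pro:free}
Let $s,t>0$ and $u\ne v$.
\begin{itemize}
\item If $s^{1/3}<t^{1/3}+|u-v|^{2/3}$, then no compactly supported $\mu$ satisfies $\pi(u,s)=\pi(v,t)\boxplus\mu$.
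\item If $s^{1/3}>t^{1/3}+|u-v|^{2/3}$, $t>v^2$ and $|v|\le|u-v|$, then such a $\mu$ exists and is regular.
\end{itemize}
\end{proposition}

\begin{proof}
By reflection we may assume $v>u$. In the variable $\zeta=1/w$ the candidate for $K_\mu$ is
\[
k(\zeta)=\zeta+\frac s{\zeta-u}-\frac t{\zeta-v}.
\]
We have
\[
(\zeta-u)^2k'(\zeta)=j(\zeta)-s,\qquad j(\zeta):=(\zeta-u)^2\Big(1+\frac t{(\zeta-v)^2}\Big).
\]
The function $j$ vanishes at $u$ and is infinite at $v$ and $\pm\infty$. Its minimum on $(v,\infty)$ is attained at $\zeta_*=v+(t(v-u))^{1/3}$ and equals $(t^{1/3}+(v-u)^{2/3})^3$.

In the first case $k$ is an analytic diffeomorphism of $(v,\infty)$ onto $\R$. If $\mu$ existed, $1/G_\mu$ would agree near $+\infty$ with the inverse of this map, so it would continue analytically, with real values, across all of $\R$. An entire Pick function which is real on $\R$ is affine. This is a contradiction.

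In the second case there are four critical points
\[
c_1<u<c_2<v<c_3<\zeta_*<c_4,
\]
and $[c_3,c_4]$ contains no pole. The assumptions give $u\le0$ and $\zeta_*\ge v+|v|\ge0$, so $c_1<0<c_4$. This means that the arc containing $w=0$ is bounded, and Lemma~\ref{lem:cubic} applies.
\end{proof}

We will use Voiculescu's theorem in the following form \cite[Section~5.4]{AGZ}:

\smallskip\noindent
(AF) \emph{If $a_N,b_N\in\mathbb{H}_N$ have bounded norms and $U_N$ is Haar unitary, then the L\'evy distance between $L_{U_Na_NU_N^*+b_N}$ and $L_{a_N}\boxplus L_{b_N}$ tends to $0$ in probability.}

\smallskip\noindent
As the sequences are arbitrary, this holds uniformly over matrices of bounded norm. We can now prove the main result.

\begin{theorem}\label{thm:threshold}
Let $s>u^2$, $t>v^2$, $u\ne v$, and put $\delta_N=\delta(P_N(u,s),P_N(v,t))$.
\begin{itemize}
\item If $s^{1/3}>t^{1/3}+|u-v|^{2/3}$ and $|v|\le|u-v|$, then $\delta_N=O(N^{-1}\log^6N)$. More precisely, $P_N(u,s)\approx P_N(v,t)*Q_N^\mu$, where $\mu$ is the free deconvolution.
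\item If $s^{1/3}<t^{1/3}+|u-v|^{2/3}$, then $\delta_N\to1$.
\end{itemize}
\end{theorem}

\begin{proof}
For the first part assume $v>u$, so that $u\le0$ and $2v\ge u$. For small $\epsilon>0$ put
\[
\nu_\tau=\pi(\tau v,t_\tau),\qquad t_\tau=\tau^2t+(1-\tau^2)\epsilon.
\]
Then $t_\tau>(\tau v)^2$ and $|\tau v|\le\tau v-u$. The function $(\tau^2t)^{1/3}+(\tau v-u)^{2/3}$ is nondecreasing on $[0,1]$. This is clear for $v\ge0$, and for $v<0$ it follows by differentiation from $t(\tau v-u)\ge\tau|v|^3$. So, for small $\epsilon$,
\[
s^{1/3}>t_\tau^{1/3}+|u-\tau v|^{2/3}\qquad\text{for all }\tau\in[0,1].
\]
By Proposition~\ref{pro:free}, $\pi(u,s)=\mu_\tau\boxplus\nu_\tau$ with $\mu_\tau$ regular. The only case not covered by that proposition is $u=\tau=0$, and there $\mu_0=\W(s-\epsilon)$.

If $\tau v\ne0$, the point $1/(\tau v)$ is a pole of both $R_{\nu_\tau}$ and $R_{\mu_\tau}$, so it lies outside $\overline\Omega_{\mu_\tau}\cup\overline\Omega_{\nu_\tau}$. Each of these two sets meets $\R$ in an interval around $0$. Hence both lie in the plane slit along the real ray from this pole to infinity. A large Jordan domain, relatively compact in the slit plane (in $\C$ if $\tau v=0$), meets the requirement of Definition~\ref{def:deform}. Thus $(\mu_\tau,\nu_\tau)$ is a deformation with $\nu_0=\W(\epsilon)$. It remains to apply Theorem~\ref{thm:conv} and Example~\ref{ex:classical}.

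For the second part, choose sets $\mathcal{E}_N\subset\mathbb{H}_N$, of $P_N(u,s)$-probability tending to $1$, on which $\|X\|\le C$ and $L_X\to\pi(u,s)$ uniformly. Let $Y_N$ have law $P_N(v,t)$. Suppose that $\delta_N<1-2c$ along a subsequence. By Fubini's theorem there are deterministic $b_N$ such that $Y_N+b_N\in\mathcal{E}_N$ with probability at least $c$. Then $\|b_N\|$ is bounded, and we may assume $L_{b_N}\to\mu$. By (AF), $\pi(v,t)\boxplus\mu=\pi(u,s)$, contrary to Proposition~\ref{pro:free}.
\end{proof}

\begin{example}
Let $Y=ZZ^*/N$, where $Z$ is an $N\times8N$ matrix of independent standard complex Gaussians. Then $Y$ has an approximate independent GUE summand of variance $t$ for $t<1$, and not for $t>1$. The GUE of variance $s$ has $Y$ as an approximate independent summand for $s>27$, and not for $s<27$.
\end{example}

\section{Exponential accuracy}\label{sec:exp}

\subsection{An explicit deconvolution}
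In this section the GUE has variance $1$, and $\gamma$ is its density.

\begin{theorem}\label{thm:exp}
Let $\lambda>0$ and $0<|u|<\big(\sqrt{4+2\lambda}+\sqrt{2+4\lambda}\big)^{-1}$. Let $P_N'$ be the law of $uZZ^*/N$, where $Z$ is an $N\times n$ standard complex Gaussian matrix and $n=\lfloor\lambda N\rfloor$. Then $\delta(P_N(0,1),P_N')\le e^{-cN}$.
\end{theorem}

\begin{proof}
Put $\rho=D_f\gamma$, with $f=\prod_i(1-ua_i)^n$. For anti-Hermitian $A$ we have $\int e^{N\Tr AX}P_N'(dX)=\det(1-uA)^{-n}$. Comparing Fourier transforms we see that $P_N'*\rho=\gamma$ and $\int\rho=1$. After replacing $\rho$ by its normalized positive part, it suffices to prove $\int\rho_-\le e^{-cN}$.

Let $H_k$ be the monic orthogonal polynomials for the weight $e^{-Nx^2/2}$. The relation $H_{k+1}(y)=yH_k(y)-H_k'(y)/N$ gives
\[
(1+u\partial/N)\big[H_k(1/u-x)e^{-Nx^2/2}\big]=uH_{k+1}(1/u-x)e^{-Nx^2/2}.
\]
With $y_i=1/u-x_i$, formula \eqref{eq:HC} yields
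\[
\frac{\rho(X)}{\gamma(X)}=u^{nN}\,\frac{\det[H_{n+j-1}(y_i)]_{i,j=1}^N}{\det[H_{j-1}(y_i)]_{i,j=1}^N}
=\E_\xi\prod_{i\le N,\,j\le n}\big(1-u(x_i+\xi_j)\big).
\]
Here $\xi\in\R^n$ has density proportional to $\Delta(\xi)^2\prod e^{-N\xi_j^2/2}$, and the second equality is the Heine--Christoffel formula for products of characteristic polynomials \cite{BH}. Denote the last product by $\Pi$, and let $\E$ be the expectation over independent $X\sim\gamma$ and $\xi$. Then $\E\Pi=1$ and $\int\rho_-\le\E\Pi_-$.

Consider the law of $(x,\xi)$ reweighted by $|\Pi|/\E|\Pi|$. Given all other coordinates, each one has density proportional to $|P(x)|e^{-Nx^2/2}$, with $\deg P\le\kappa N$. We can take $\kappa=2+\lambda$ for the $x_i$ and $\kappa=1+2\lambda$ for the $\xi_j$. For $\sigma=\W(\kappa/2)$, the function $x^2/2-\kappa\Lambda_\sigma(x)$ is constant for $|x|\le\sqrt{2\kappa}$ and strictly increasing in $|x|$ beyond, with quadratic growth. By \eqref{eq:BW}, the coordinate exceeds $\sqrt{2\kappa}+\epsilon$ in modulus with probability at most $e^{-cN}$. If no coordinate does, and $\epsilon$ is small, all factors of $\Pi$ are positive. Hence
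\[
\E\Pi_-\le e^{-cN}\,\E|\Pi|=e^{-cN}(1+2\E\Pi_-),
\]
which completes the proof.
\end{proof}

\subsection{Stability beyond the exponential scale}
The proof below combines the truncation method of Sapogov \cite{LO} with a theorem of Guionnet and Ma\"{\i}da \cite{GM}. The latter implies that if $\|a_N\|\le T$ and $L_{a_N}\to\mu$, then for real $|w|<1/(4T)$
\begin{equation}\label{eq:GM}
\frac1N\log\E\,e^{Nw(U_Na_NU_N^*)_{11}}\to H(w):=\sum_{k\ge1}\frac{r_k(\mu)}k\,w^k.
\end{equation}

\begin{theorem}\label{thm:stable}
For infinitely many $N$ let $A_N,B_N$ be independent random elements of $\mathbb{H}_N$. Assume that the law of $A_N$ is unitarily invariant and that $L_{A_N}$ converges weakly, in probability, to a distribution $\mu$. Let $\epsilon_N$ be the total variation distance from the law of $A_N+B_N$ to the GUE. If $N^{-1}\log\epsilon_N\to-\infty$, then $\mu$ is a translated Wigner law or a point mass.
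\end{theorem}

\begin{proof}
We drop the index $N$ and put $X=A+B$. We use two standard bounds for the GUE \cite{AGZ}. Its norm exceeds $T\ge3$ with probability at most $e^{-cNT^2}$, and its spectral distribution leaves a given neighborhood of $\W(1)$ with probability at most $e^{-cN^2}$.

There is a deterministic $b$ with $\PP(\|A+b\|\le3)>3/4$. By invariance the same is true for every $UbU^*$, so $\|b-UbU^*\|\le6$, and the spectrum of $b$ has diameter at most $6$. With probability above $3/4$ the spectrum of $A$ then has diameter at most $12$. Since $L_A\to\mu$, there is $C_0$ such that each of the events $\|A\|\le C_0$ and $\|B\|\le C_0$ has probability at least $1/2$. In particular $\mu$ has compact support. By independence, for each fixed large $T$,
\begin{equation}\label{eq:tails}
\PP(\|A\|>T)+\PP(\|B\|>T)\le4\PP(\|X\|>T-C_0)\le e^{-c_0NT^2},
\end{equation}
with an absolute constant $c_0\in(0,1)$. Put
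\[
f(w)=\E\big[e^{NwA_{11}};\|A\|\le T\big],\qquad g(w)=\E\big[e^{NwB_{11}};\|B\|\le T\big].
\]

By (AF) there are sets $\mathcal{B}_N$, with $\PP(B\in\mathcal{B}_N)\ge1/3$, on which $\|b\|\le C_0$ and $\mu\boxplus L_b\to\W(1)$ uniformly. Let $\mathcal{N}$ be an open neighborhood of $\mu$. Free convolution is continuous and cancellative. By compactness, $L_a\boxplus L_b$ therefore stays away from $\W(1)$ when $\|a\|\le T$, $L_a\notin\mathcal{N}$ and $b\in\mathcal{B}_N$. Applying (AF) again we get
\[
\PP(\|A\|\le T,\ L_A\notin\mathcal{N})\le4(e^{-cN^2}+\epsilon_N)\le e^{-N}.
\]
Together with \eqref{eq:GM}, this shows that $N^{-1}\log f(w)\to H(w)$ for real $|w|<1/(4T)$.

Next, compare $fg$ with $\E[e^{NwX_{11}};|X_{11}|\le2T]$, and the latter with its value for the GUE. By \eqref{eq:tails} and the Gaussian tail bound,
\[
|f(w)g(w)-e^{Nw^2/2}|\le Ce^{2NT|w|-c_0NT^2},\qquad|w|\le T.
\]
So there is an absolute $c_1>0$ such that $fg=e^{Nw^2/2}(1+o(1))$ on the disc $|w|\le c_1T$. In particular $f$ has no zeros there. For real $w$ we have $g(w)\ge\frac12e^{-NC_0|w|}$, and always $|f(w)|\le f(\operatorname{Re}w)$. Hence, on this disc,
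\[
\operatorname{Re}\big(N^{-1}\log f(w)\big)\le|w|^2/2+C_0|w|+o(1).
\]
By the theorems of Borel--Carath\'eodory and Vitali, $H$ extends holomorphically to the disc, with $\operatorname{Re}H(w)\le|w|^2/2+C_0|w|$. As $T$ is arbitrary, $H$ is entire, and so it is a polynomial of degree at most $2$. Thus $r_k(\mu)=0$ for $k\ge3$.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:exp} there are $c,C>0$ such that, for large $N$,
\[
e^{-CN}\le\delta\big(P_N(0,1),P_N'\big)\le e^{-cN}.
\]
\end{corollary}

\begin{proof}
If the lower bound failed for every $C$, Theorem~\ref{thm:stable} would apply along a subsequence with $\mu=\mathrm{MP}(u,\lambda)$, whose third free cumulant is $\lambda u^3\ne0$.
\end{proof}

\end{document}
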